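\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\Large\textbf{Selection of variables by blinding: consistency in any dimension and optimal rates}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fraiman, Justel and Svarc select $d$ out of $p$ variables to explain a partition, replacing the others by their means or conditional means. Their consistency theorems keep $p$ and $d$ fixed and give no rate. Under uniform versions of their assumptions and a moment bound, we show that the first procedure is strongly consistent when $d=o(n)$, with no restriction on $p$. For the second we remove the hypothesis of uniformly consistent regression estimates and, for smooth regressions, allow $\log p=o(n)$. Neither growth condition can be relaxed. We determine the minimax rates of both problems up to constants, and show that the original procedures attain them.
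\newline\noindent{\em A.M.S. subject classification: Primary:} 62H30. {\em Secondary:} 62C20, 62G20.
\end{abstract}

\section{Introduction}

Clustering methods and classification rules divide the sample space into groups. Once the groups have been found, one usually wants to know which few variables account for them. Fraiman, Justel and Svarc (2008), FJS hereafter, answer this question by \emph{blinding}. They keep $d$ of the $p$ variables, replace the others by a marginal or a conditional mean, and count the observations that stay in their group. Their main theorem states that the subset with the largest count is eventually optimal, almost surely, for a fixed distribution. We follow the numbering of their arXiv version.

Blinding was extended to functional data by Fraiman, Gimenez and Svarc (2016a), and to regression and principal components by the same authors (2016b). The first of these papers contains the closest later result that we know. It is again a consistency theorem for a fixed list of features, without a rate. Replacing variables by a baseline is now a standard way of explaining a model (Covert, Lundberg and Lee, 2021), but recent work deals with other targets. Koriche and Bounia (2026) maximize a resampling criterion under product distributions. Karakulev and Singh (2026) obtain minimax rates for importance scores when the input law is known, and He and Allen (2026) propose importance scores for clusters.

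The method was designed for data with many variables and few observations, which a theorem for fixed $p$ does not describe. A union bound over the subsets suggests that $d\log(ep/d)=o(n)$ is required. In this paper we show that, for the marginal mean, $d=o(n)$ is enough, however large $p$ is. The partition may be arbitrary and may be fitted to the same sample. What matters is the ratio $\lambda$ between the spread of the data and the scale of their distance to the boundaries. With a margin exponent $\alpha$, the best attainable loss of efficiency has order
\[
\sqrt{\frac{d\log(e\min\{\lambda,p/d\})}{n}}+\Big(\frac{\lambda^2}{n}\Big)^{\alpha/2}.
\]
The conditional mean behaves differently, because a variable that the partition ignores may still predict the others. For fixed $d$ and $\beta$--H\"older regressions, the order is
\[
n^{-\frac{\alpha\beta}{(2+\alpha)\beta+d}}+\Big(\frac{\log p}{n}\Big)^{\min\{\frac12,\frac{\alpha}{2+\alpha}\}}.
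\]
The procedures of FJS attain both rates.

Several ingredients come from earlier work. The margin condition is of the type introduced by Mammen and Tsybakov (1999), and it is well known that margins give dimension--free bounds for linear classifiers (Bartlett and Mendelson, 2002). Discarding variables of small influence is a device from the learning of juntas (Gopalan, Kalai and Klivans, 2008), also used by Koriche and Bounia. Here nothing is discarded, so we have to show that such variables cannot overfit. Our treatment of nearest neighbors follows Stone (1977) and Devroye et al.\ (1994). The denominator $(2+\alpha)\beta+d$, and designs that put a small mass on a grid, appear in Audibert and Tsybakov (2007). The last lower bound compares two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). We avoid a logarithmic loss by building the priors with the coset coding of Ozarow and Wyner (1984).

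Section 2 treats the marginal mean and contains the main theorem. Section 3 treats the conditional mean. Two examples are worked out in Section 4, and Section 5 discusses the scope of the results. All the theorems are proved in the Appendix.

\section{Removing noisy variables in any dimension}

Let $X,X_1,\dots,X_n$ be iid vectors in $\R^p$ with law $P$ and mean $\mu$. Let $f:\R^p\to\{1,\dots,K\}$ be a nonconstant Borel allocation rule, and $f_n$ an estimate of it. We write $|x|$ for the Euclidean norm, $x[i]$ for a coordinate, and $\Pi_Jx$ for the vector $x$ with the coordinates outside $J$ set to zero. Sample averages are denoted by $P_n$.

All of these objects, including $p$ and $d$, may change with $n$. We speak of a \emph{fixed model} when the population objects do not change and the samples are initial segments of one sequence. That is the setting of FJS.

\subsection{Population and empirical objective functions}

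Let $\cI_d$ consist of the subsets of $\{1,\dots,p\}$ with $d$ elements, $1\le d<p$. For $I\in\cI_d$ the blinded vectors are
\[
Y^I=\Pi_IX+\Pi_{I^c}\mu,\qquad X_j^I=\Pi_IX_j+\Pi_{I^c}\bar X,
\]
and the population and empirical efficiencies are
\[
h(I)=P\big(f(X)=f(Y^I)\big),\qquad h_n(I)=\frac1n\#\{j:f_n(X_j)=f_n(X_j^I)\}.
\]
The selected subset $I_n$ is any maximizer of $h_n$, and $\cI_{d,0}$ is the set of maximizers of $h$. We put
\[
\cR(I)=\max_{J\in\cI_d}h(J)-h(I),\qquad \cE_n=\max_{I\in\cI_d}|h_n(I)-h(I)|.
\]
Then $\cR(I_n)\le2\cE_n$. In particular, $I_n\in\cI_{d,0}$ as soon as $2\cE_n$ is below the smallest positive value of $\cR$.

Distances are measured with a seminorm $\|x\|=|Ax|$, where $A$ is any nonrandom matrix with $p$ columns. The procedure does not use $A$, so it can be chosen to suit the partition. Define
\begin{gather*}
\rho(y)=\inf\{\|y-z\|:f(z)\ne f(y)\},\qquad \omega(u)=\max_{I\in\cI_d}P\big(\rho(Y^I)\le u\big),\\
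\sigma^2=\max_{J\subset\{1,\dots,p\}}E\|\Pi_J(X-\mu)\|^2,\qquad
\tau_n=\max_{I\in\cI_d}\|\Pi_{I^c}(\bar X-\mu)\|.
\end{gather*}
In the Euclidean case $\rho$ is the distance to the boundaries of the partition, $\sigma^2$ is the total variance, and $\tau_n\le|\bar X-\mu|$. The error of the fitted rule is measured by
\[
\eta_n(u)=\frac1n\#\{j:f_n(X_j)\ne f(X_j)\}
+\max_{I\in\cI_d}\frac1n\#\{j:f_n(X_j^I)\ne f(X_j^I),\ \rho(X_j^I)>u\}.
\]
It vanishes when the rule to be explained is given in advance, that is, when $f_n=f$.

\subsection{Consistency. Assumptions and main result}

\begin{description}
\item{\em Assumption 1:} $\eta_n(u)\to0$ a.s.\ for every $u>0$.
\item{\em Assumption 2:} $\lim_{u\to0}\limsup_{n\to\infty}\omega(u)=0$.
\end{description}

In a fixed model with the Euclidean norm, Assumption 2 is that of FJS. Their Assumption 1a asks that $f_n=f$ eventually on the bounded parts of a set of large probability, and they suggest taking the complement of a neighborhood of the boundaries. With this choice $P(\rho(X)=0)=0$, and for all $u,R>0$ we have $f_n=f$ on $\{y:\rho(y)>u,\ |y|\le R\}$ for large $n$, a.s. This implies our Assumption 1, because $n^{-1}\sum_j(|X_j|+|X_j^I|)$ is a.s.\ bounded, so that few points fall outside a large ball. We do not need their Assumption 1b, on the distance from $X$ to the fitted boundaries.

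Some control of $f_n$ at the blinded points is indispensable, and Theorem 1 of FJS fails if their set of large probability is left arbitrary. To see this, let $X=\pm(3,3)$ with equal probabilities, $d=1$ and $f(x)=1+\one\{x[1]>2\}$. Let $f_n$ be $f$ with the labels exchanged on the discs of radius $1/2$ centered at $(3,0)$ and $(0,3)$. Neither the label of $X$ nor its distance to the boundary changes, and $\rho(Y^I)\ge1$. However, $h(\{1\})=1$ and $h(\{2\})=1/2$, while $h_n(\{1\})\to1/2$ and $h_n(\{2\})\to1$.

\begin{theorem}{\rm\bfseries (Strong Consistency)}
Suppose that Assumptions 1 and 2 hold and that $d/n\to0$. Let $p=p_n$ be arbitrary.
\begin{enumerate}
\item[(a)] If the norm is Euclidean and $\sup_nE|X-\mu|^q<\infty$ for some $q>2$, then $\cE_n\to0$ and $\cR(I_n)\to0$ a.s.
\item[(b)] For any seminorms with $\sup_n\sigma<\infty$, both limits hold in probability. They hold a.s.\ if $\tau_n\to0$ a.s.
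\item[(c)] In a fixed model with $E|X|<\infty$, we have $I_n\in\cI_{d,0}$ for all large $n$, a.s.
\end{enumerate}
\end{theorem}

Part (c) recovers the theorem of FJS. A quantitative form of Assumption 2 gives a bound for every sample size, which involves only second moments.

\begin{theorem}{\rm\bfseries (Finite Sample Bound)}
Suppose that $\omega(u)\le(u/\Delta)^\alpha$ for all $u>0$ and that $\sigma\le\lambda\Delta$, where $\alpha,\Delta>0$ and $\lambda\ge1$. Put
\[
L=\log\big(e\min\{\lambda,p/d\}\big).
\]
For every $t>0$, with probability at least $1-3e^{-t}$, simultaneously for all rules $f_n$ and all $u\ge0$,
\[
\cE_n\le\eta_n(u)+C\left[\sqrt{\frac{dL+t}{n}}+\Big(\frac{u+\tau_n}{\Delta}\Big)^{\alpha}\right].
\]
The constant $C$ depends only on $\alpha$.
\end{theorem}

\subsection{Optimality of the procedure}

No other method has a better rate, even when $f$ is known. Take the Euclidean norm and $q=\max\{2,\alpha\}$. Let $\mathcal P(f)$ be the class of laws on $\R^p$ with $E|X-\mu|^q\le\lambda^q$ and $\omega(u)\le u^\alpha$ for all $u>0$.

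\begin{theorem}{\rm\bfseries (Minimax Rate)}
Let $\lambda\ge6$, $p\ge2d+2$, $f_n=f$ and
\[
\psi_n=\min\Big\{1,\ \sqrt{dL/n}+(\lambda^2/n)^{\alpha/2}\Big\}.
\]
There are constants $c,C>0$, depending only on $\alpha$, such that
\[
c\,\psi_n\le\sup_f\,\inf_{\hat I}\sup_{P\in\mathcal P(f)}E\cR(\hat I)
\le\sup_f\sup_{P\in\mathcal P(f)}E\cR(I_n)\le C\psi_n,
\]
where $\hat I$ ranges over all estimators with values in $\cI_d$.
\end{theorem}

Thus the condition $d/n\to0$ of Theorem 1 cannot be weakened. The theorem also covers unbounded total variance. For instance, when $\lambda^2=p$, consistency for arbitrary partitions is possible if and only if $p=o(n)$. Section 4.2 shows how partitions defined by hyperplanes escape this restriction.

\section{Handling redundant variables}

From now on $d$ is fixed whenever conditional means are used.

\subsection{Population and empirical objective functions}

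Let $X[I]\in\R^d$ collect the coordinates in $I$, and let $g_I(z)=E(\Pi_{I^c}X\mid X[I]=z)$. For $1\le r\le n$, let $C_j$ contain the $r$ indices $l$ with the smallest $|X_l[I]-X_j[I]|$. Ties are resolved in favor of the smaller $|l-j|$, and then of the smaller $l$. The blinded vectors are now
\[
Z^I=\Pi_IX+g_I(X[I]),\qquad X_j^I=\Pi_IX_j+\frac1r\sum_{l\in C_j}\Pi_{I^c}X_l .
\]
The quantities $h,h_n,I_n,\cR,\cE_n,\omega,\eta_n$, and Assumptions 1 and 2, are defined as before, with $Z^I$ in place of $Y^I$. In a fixed model Assumption 1 again follows from that of FJS, since $\sum_j|X_j^I|\le(1+\gamma)\sum_j|X_j|$ by Lemma 4 of the Appendix.

\subsection{Consistency. Assumptions and main result}

Theorem 2 of FJS assumes that the estimate of $g_I$ converges uniformly. A nearest neighbor estimate is a bounded function, so this fails whenever $g_I$ is unbounded, as it is for correlated normal variables. We remove that hypothesis. Smoothness is used only for growing $p$ and for rates.

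\begin{description}
\item{\em Assumption 3:} $X\in[-1,1]^p$ and $\|x\|\le1$ on this cube. There are constants $H>0$ and $0<\beta\le1$ such that $\|g_I(z)-g_I(z')\|\le H|z-z'|^\beta$ on the support of $X[I]$, for all $I\in\cI_d$.
\end{description}

For discretized curves a natural choice is $\|x\|^2=p^{-1}\sum_ix[i]^2$.

\begin{theorem}{\rm\bfseries (Strong Consistency)}
Let $r=r_n$ be any function of the data such that $r_n\to\infty$ and $r_n/n\to0$ a.s. Suppose that Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] In a fixed model with $E|X|<\infty$, we have $I_n\in\cI_{d,0}$ for all large $n$, a.s.
\item[(b)] If Assumption 3 holds and $\log p=o(n)$, then $\cE_n\to0$ and $\cR(I_n)\to0$ a.s.
\end{enumerate}
\end{theorem}

\subsection{Optimality and the number of neighbors}

Let $\mathcal Q(f,A)$ be the class of laws that satisfy Assumption 3 and $\omega(u)\le(u/\Delta)^\alpha$ for all $u>0$. Put
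\[
\varphi_n=\min\left\{1,\ n^{-\frac{\alpha\beta}{(2+\alpha)\beta+d}}+\Big(\frac{\log p}{n}\Big)^{\frac{\alpha}{2+\alpha}}+\sqrt{\frac{\log p}{n}}\right\}.
\]

\begin{theorem}{\rm\bfseries (Minimax Rate)}
There are constants $c,C,C_0>0$, depending only on $d,\alpha,\beta,H,\Delta$, with the following properties.
\begin{enumerate}
\item[(a)] Let $P\in\mathcal Q(f,A)$, $1\le r\le n$ and $t>0$. With probability at least $1-6e^{-t}$, for all rules $f_n$ and all $u\ge0$,
\[
\cE_n\le\eta_n(u)+C\left[u^\alpha+r^{-\alpha/2}+\frac rn\big(r^{\frac d{2\beta}}+\log p+t\big)+\sqrt{\frac{\log p+t}{n}}\right].
\]
In particular, $E\cR(I_n)\le C\varphi_n$ when $f_n=f$ and
\[
r=\Big\lceil\min\Big\{n^{\frac{2\beta}{(2+\alpha)\beta+d}},\ (n/\log p)^{\frac2{2+\alpha}}\Big\}\Big\rceil .
\]
\item[(b)] If $H\ge2$, $\Delta\le1/(8\sqrt{d+4})$ and $p\ge C_0\log(2n)$, there are $f$ and $A$ such that
\[
\inf_{\hat I}\sup_{P\in\mathcal Q(f,A)}E\cR(\hat I)\ge c\,\varphi_n .
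\]
\end{enumerate}
\end{theorem}

Hence the condition $\log p=o(n)$ of Theorem 4 cannot be weakened either. FJS leave the choice of $r$ open. The value in (a) is of smaller order than $n^{2\beta/(2\beta+d)}$, the usual choice for estimating a regression function.

\section{Examples}

Both examples use the marginal mean.

\subsection{$K$--means fitted to the same sample}

Take the Euclidean norm, fix $K$, and suppose that $|X-\mu|\le R$. Let the optimal centers $c_1,\dots,c_K$ be at mutual distances at least $s>0$. Assume that for each $\epsilon>0$ there is $\epsilon'>0$ such that centers whose population cost is within $\epsilon'$ of the minimum lie, after relabeling, within $\epsilon$ of the $c_k$. None of $R,s,\epsilon'$ depends on $n$. Assume also that $\lim_{u\to0}\limsup_nP(\rho(X)\le u)=0$. We check that Assumption 1 holds for every sequence $p_n$.

By Biau, Devroye and Lugosi (2008), the empirical optimal centers $\hat c_k$ have excess cost at most $CR^2(K+\sqrt t)/\sqrt n$ with probability at least $1-e^{-t}$, where $C$ is absolute. By the Borel--Cantelli lemma, $\epsilon_n=\max_k|\hat c_k-c_k|\to0$ a.s.\ after a relabeling, which does not affect $h_n$.

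Let $y$ be an original or a blinded observation, so that $|y-c_l|\le3R$ for all $l$. If $f(y)=k$ and $\rho(y)>u$, then $y$ is farther than $u$ from the bisector of $c_k$ and any other $c_l$. Therefore $|y-c_l|^2-|y-c_k|^2\ge2su$, and $|y-c_l|-|y-c_k|\ge su/(3R)$. It follows that $f_n(y)=k$ once $\epsilon_n<su/(6R)$. For any $0<u'\le u$ we thus have $\eta_n(u)\le P_n(\rho(X)\le u')$ eventually, and Hoeffding's inequality gives Assumption 1.

Under Assumption 2, Theorem 1(a) therefore covers the whole procedure, clustering included.

\subsection{Hyperplane rules with many noisy variables}

Let $P$ be a mixture of normal laws with identity covariance and means within distance $R$ of $\mu$. The total variance is now at least $p$. Let $f$ be determined by the signs of
\[
\ell_k(x)=w_k'(x-\mu)-b_k,\qquad |w_k|=1,\quad |b_k|\ge b>0,\quad k=1,\dots,N.
\]
Linear discriminant rules, nearest center rules and classification trees have this form when their hyperplanes avoid $\mu$.

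Let $A$ have rows $w_k'$. Then $\sigma^2\le N(1+R^2)$ and $\rho\ge\min_k|\ell_k|$. In each component, $w_k'(Y^I-\mu)$ is normal with standard deviation $s=|\Pi_Iw_k|$ and mean at most $Rs$ in absolute value. So either it vanishes, or its density at $z\neq0$ is at most $(1+R)/|z|$. This gives $\omega(u)\le4N(1+R)u/b$. For $f_n=f$, Theorem 2 and inequality (\ref{tau}) below yield
\[
E\cR(I_n)\le C(N,R,b)\sqrt{d/n}\qquad\mbox{for every }p .
\]
The vectors $w_k$ need not be sparse.

\section{Final Remarks}

The two kinds of blinding have different statistical costs. At a bounded ratio of spread to margin, the marginal mean pays only for the variables that are kept. The conditional mean also pays for the variables that are examined. Robust versions of the first procedure are covered by Theorem 2, since $\bar X$ enters its proof only through $\tau_n$.

Our bounds are uniform in $I$. Hence a search algorithm that comes within $\epsilon$ of the maximum of $h_n$ loses at most $\epsilon+2\cE_n$. We do not address the computational cost of the search.

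The lower bounds refer to the least favorable partition, and particular rules may allow faster rates. As in FJS, Assumption 2 excludes blinded vectors that fall on a boundary with positive probability. Finally, the optimal $r$ depends on $\alpha$ and $\beta$, and for data--driven choices we have proved consistency only.

\section*{Appendix}

We use the following standard inequalities, besides those of Hoeffding and Chernoff. The $\varepsilon$'s denote independent fair signs.

\begin{enumerate}
\item[(F1)] (McDiarmid, 1989.) If changing one of $n$ independent arguments changes $F$ by at most $a/n$, then $P(F>EF+x)\le\exp(-2nx^2/a^2)$.
\item[(F2)] (van der Vaart, 1998, Lemma 19.33.) For $N$ functions with $|g|\le1$ and $Pg^2\le v$,
$E\max_g|(P_n-P)g|\le C\big(\sqrt{v\log(2N)/n}+\log(2N)/n\big)$.
\item[(F3)] (Maurer, 2016.) If $\phi$ is $a$--Lipschitz on a Euclidean space and $J$ ranges over a finite set, then
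$E\max_J\sum_j\varepsilon_j\phi(y_{J,j})\le\sqrt2\,a\,E\max_J\sum_{j,k}\varepsilon_{jk}\,y_{J,j}[k]$.
\item[(F4)] (Pinelis, 1994.) Independent centered vectors of a Hilbert space, with norms at most $a$, satisfy $P(\|\sum_{l=1}^r\zeta_l\|\ge x)\le2\exp(-x^2/(2ra^2))$.
\item[(F5)] (Finner, 1992.) If the $F_j\ge0$ are functions of independent variables, and each variable enters at most $k$ of them, then $E\prod_jF_j\le\prod_j(EF_j^k)^{1/k}$.
\end{enumerate}

The function $\rho$ is $1$--Lipschitz for $\|\cdot\|$. Indeed, if $f(y)=f(y')$ then $\rho(y)$ and $\rho(y')$ are distances to the same set, and otherwise both are at most $\|y-y'\|$. So $\rho(y)>u+\|y'-y\|$ implies $f(y')=f(y)$ and $\rho(y')>u$. Consequently, for either kind of blinding, any points $y_j$ and any $u\ge0$,
\begin{equation}\label{comp}
\Big|h_n(I)-\frac1n\#\{j:f(X_j)=f(y_j)\}\Big|
\le\eta_n(u)+\frac1n\#\{j:\rho(y_j)\le u+\|X_j^I-y_j\|\}.
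\end{equation}

The next lemma is the step that eliminates $p$. Among very many variables of small variance, some will take large values in the sample. The idea is to delete the largest value of each variable. For a given subset this affects at most $d$ observations, and what remains has a finite fourth moment.

\begin{lemma}
Let $d\le n$ and $\sigma<\infty$. For each integer $m\ge1$ there is a nonrandom map $\pi:\cI_d\to\cI_d$ with at most $(2em)^d$ values such that $E\|Y^I-Y^{\pi I}\|\le4\sigma/\sqrt m$ for all $I$ and, for all $\delta>0$,
\[
E\max_{I\in\cI_d}P_n\big(\|Y^I-Y^{\pi I}\|>\delta\big)\le\frac{4d}n+\frac{20\sigma}{\delta m^{1/4}} .
\]
\end{lemma}

\noindent{\em Proof.} Put $\xi=X-\mu$, $s(J)=E\|\Pi_J\xi\|^2$ and $v_i=s(\{i\})$. For disjoint sets $J_l$,
\begin{equation}\label{disj}
\sum_ls(J_l)=E\Big\|\sum_l\varepsilon_l\Pi_{J_l}\xi\Big\|^2\le4\sigma^2,
\end{equation}
because the signed sum is a difference of two vectors of the form $\Pi_J\xi$. In particular $\sum_iv_i\le4\sigma^2$.

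Choose $J_1,\dots,J_m$ successively, each maximizing $s$ among the sets of at most $d$ indices not used before. Let $\mathcal H$ consist of these indices together with the $\min\{p,md\}$ indices of largest $v_i$. Let $\mathcal T$ be the family of subsets of $\mathcal H^c$ with at most $d$ elements. Then $\#\mathcal H\le2md$ and, by (\ref{disj}),
\begin{equation}\label{tail}
\max_{J\in\mathcal T}s(J)\le\frac{4\sigma^2}m,\qquad\sum_{i\notin\mathcal H}v_i^2\le\frac{16\sigma^4}{md}.
\end{equation}
Group the sets $I\in\cI_d$ according to $I\cap\mathcal H$, and let $\pi I$ be a fixed member of the group of $I$. There are at most $\sum_{k\le d}\binom{2md}k\le(2em)^d$ groups. Moreover $Y^I-Y^{\pi I}=\Pi_J\xi-\Pi_{J'}\xi$ with $J,J'\in\mathcal T$, which gives the first bound.

Let $\phi(y)=\min\{1,\|y\|/\delta\}$. Since $\one\{\|y-y'\|>\delta\}\le\phi(y)+\phi(y')$, the expectation in the second bound is at most $2S$, where $S=E\max_{J\in\mathcal T}P_n\phi(\Pi_J\xi)$.

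For each coordinate $i$, replace by zero one entry of largest absolute value among $\xi_1[i],\dots,\xi_n[i]$. Call the resulting vectors $\tilde\xi_j$. For $J\in\mathcal T$, we have $\Pi_J\tilde\xi_j\ne\Pi_J\xi_j$ for at most $d$ indices $j$. Symmetrization and (\ref{tail}) therefore give
\[
S\le\frac{2\sigma}{\delta\sqrt m}+\frac{2d}n+\frac2nE\max_{J\in\mathcal T}\sum_j\varepsilon_j\phi(\Pi_J\tilde\xi_j).
\]
Put $W_i=\sum_{j,k}\varepsilon_{jk}A_{ki}\tilde\xi_j[i]$. By (F3), applied conditionally on the sample, and by H\"older's inequality, the last expectation is at most
\[
\frac{\sqrt2}\delta E\max_{J\in\mathcal T}\sum_{i\in J}W_i\le\frac{\sqrt2}\delta\,d^{3/4}\Big(\sum_{i\notin\mathcal H}EW_i^4\Big)^{1/4}.
\]
Fix $i$, and let $z_j=\|\Pi_{\{i\}}\xi_j\|^2$ and $z=\sum_jz_j$. Given the sample, $W_i$ is a Rademacher sum with variance $z-\max_jz_j$. Its conditional fourth moment is thus at most three times
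\[
(z-\max_jz_j)^2\le z(z-\max_jz_j)\le z^2-\sum_jz_j^2=\sum_{j\ne l}z_jz_l .
\]
By independence, $EW_i^4\le3n^2v_i^2$. Using (\ref{tail}) and $d\le n$, we conclude that
\[
S\le\frac{2\sigma}{\delta\sqrt m}+\frac{2d}n+2\sqrt2\,48^{1/4}\frac{\sigma}{\delta m^{1/4}}\sqrt{\frac dn}
\le\frac{2d}n+\frac{10\sigma}{\delta m^{1/4}}.\qquad\Box
\]

\medskip
\noindent{\em Proof of Theorem 1}

Let $a_I=\one\{f(X)=f(Y^I)\}$, so that $h(I)=Pa_I$. For a map $\pi:\cI_d\to\cI_d$ and $\delta\ge0$, put
\[
R_n=\max_IP_n\big(\|Y^I-Y^{\pi I}\|>\delta\big)+\max_I|(P_n-P)a_{\pi I}| .
\]
Changing one observation changes $R_n$ by at most $2/n$. Since $\|X_j^I-Y_j^I\|\le\tau_n$, inequality (\ref{comp}) with $y_j=Y_j^{\pi I}$ gives
\begin{equation}\label{dec}
\cE_n\le\eta_n(u)+R_n+\max_IP_n\big(\rho(Y^{\pi I})\le u+\tau_n+\delta\big)+\max_IP(a_I\ne a_{\pi I}).
\end{equation}
If $a_I\ne a_{\pi I}$, then $\rho(Y^I)\le\|Y^I-Y^{\pi I}\|$. So the map of Lemma 1 satisfies
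\begin{equation}\label{bias}
P(a_I\ne a_{\pi I})\le\omega(\delta)+\frac{4\sigma}{\delta\sqrt m}.
\end{equation}

Fix $m$ and $u=\delta>0$. The map $\pi$ has $e^{o(n)}$ values. By Lemma 1, (F1), Hoeffding's inequality and the Borel--Cantelli lemma, we have a.s.
\[
\cE_n\le\eta_n(\delta)+\one\{\tau_n>\delta\}+2\omega(3\delta)+\frac{24\sigma}{\delta m^{1/4}}+o(1).
\]
Let $n\to\infty$, then $m\to\infty$, and then $\delta\to0$. For bounded $\sigma$, this shows that $\cE_n\to0$ a.s., or in probability, whenever $\tau_n$ does.

It remains to control $\tau_n$. We have $\tau_n\le\|\bar\xi\|+\sqrt d\,(\sum_i\|\Pi_{\{i\}}\bar\xi\|^2)^{1/2}$, so (\ref{disj}) gives
\begin{equation}\label{tau}
E\tau_n\le3\sigma\sqrt{d/n}.
\end{equation}
This proves (b). In the Euclidean case, symmetrization and the Khintchine--Kahane inequality give, for $q\ge2$,
\begin{equation}\label{tauq}
E\tau_n^q\le E|\bar\xi|^q\le C_q\,n^{-q}E\Big(\sum_j|\xi_j|^2\Big)^{q/2}\le C_q\,n^{-q/2}E|\xi|^q,
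\end{equation}
where $C_q$ depends only on $q$. For $q>2$ these bounds are summable, which proves (a). For (c), take $\pi$ to be the identity and $\delta=0$ in (\ref{dec}). The law of large numbers gives $\limsup_n\cE_n\le\omega(2u)$ a.s.\ for every $u>0$. Hence $\cE_n\to0$, and this suffices because $\cI_d$ is a fixed finite family. \hfill$\Box$

\begin{lemma}
Let $F_n$ be the empirical distribution function of $n$ iid variables with distribution function $F$, and let $x>0$. With probability at least $1-2e^{-x}$, we have $F_n(s)\le e^2F(s)+x/n$ for all $s$.
\end{lemma}

\noindent{\em Proof.} By the quantile transformation we may take the variables uniform. If the inequality fails at $s$, then $k=nF_n(s)$ exceeds $x$, and at least $k$ variables lie below $k/(e^2n)$. For a given $k$ this has probability at most $\binom nk(k/(e^2n))^k\le e^{-k}$. Sum over $k>x$. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem 2}

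Rescaling $A$, we take $\Delta=1$. We may assume that $dL+t\le n$, since $\cE_n\le1$. Put $\epsilon=\sqrt{dL/n}$. We claim that there are $\delta\ge0$ and a map $\pi$ with $N$ values such that
\begin{equation}\label{claim}
\delta^\alpha+\max_IP(a_I\ne a_{\pi I})+ER_n+\frac{\log N}n\le C\epsilon .
\end{equation}
If $p/d\le\lambda$, then $\log\#\cI_d\le dL$, and by (F2) the identity map and $\delta=0$ will do.

Otherwise $L=\log(e\lambda)$. For $k\ge0$ let
\[
\delta_k=2^{-k/\alpha},\qquad m_k=\big\lceil\lambda^42^{4k(1+1/\alpha)}\big\rceil,
\]
and let $\pi_k$ be the map of Lemma 1 for $m_k$. Its number of values $N_k$ satisfies $\log N_k\le CdL(1+k)$. Also $\sigma/(\delta_km_k^{1/4})\le2^{-k}$, so that $P(a_I\ne a_{\pi_kI})\le5\cdot2^{-k}$ by (\ref{bias}).

Let $k_*$ be the least $k\ge0$ with $2^{-k}\le\epsilon$, and take $\pi=\pi_{k_*}$ and $\delta=\delta_{k_*}$. By Lemma 1, the first term of $R_n$ has mean at most $24\epsilon$. For the second term, write
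\[
a_{\pi I}=a_{\pi_0I}+\sum_{k=1}^{k_*}(a_{\pi_kI}-a_{\pi_{k-1}I}).
\]
The $k$th increment ranges over at most $N_kN_{k-1}$ functions, which are bounded by one and have second moment at most $15\cdot2^{-k}$. By (F2),
\[
E\max_I|(P_n-P)a_{\pi I}|\le C\sum_{k=0}^{k_*}\Big(\epsilon\sqrt{2^{-k}(1+k)}+\epsilon^2(1+k)\Big)\le C\epsilon,
\]
because $k_*\le1+\log_2(1/\epsilon)$. For the same reason $(\log N_{k_*})/n\le C\epsilon^2(1+k_*)\le C\epsilon$. This proves (\ref{claim}).

By (F1), $R_n\le ER_n+\sqrt{2t/n}$ with probability at least $1-e^{-t}$. Apply Lemma 2 with $x=t+\log N$ to each of the $N$ variables $\rho(Y^{\pi I})$. With probability at least $1-2e^{-t}$, the third term of (\ref{dec}) is then at most $e^2(u+\tau_n+\delta)^\alpha+x/n$ for all $u\geq0$. Neither event involves $f_n$. Substituting in (\ref{dec}) completes the proof. \hfill$\Box$

\medskip
The lower bounds use two elementary facts about testing.

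\begin{lemma}
(a) Suppose that $\chi^2(Q_i,Q_0)\le(\log m)/(2n)$ for $i=1,\dots,m$. Any set $\hat J$ of at most $k$ indices, computed from $n$ iid observations, satisfies
$m^{-1}\sum_iQ_i^n(i\in\hat J)\le\sqrt k\,m^{-1/4}$.

(b) The laws of $k$ iid signs with means $\kappa$ and $-\kappa$ are at total variation distance at most $(e^{k\kappa^2}-1)^{1/2}$.
\end{lemma}

\noindent{\em Proof.} In (a) we have $1+\chi^2(Q_i^n,Q_0^n)\le\sqrt m$. The Cauchy--Schwarz inequality gives $Q_i^n(i\in\hat J)\le m^{1/4}Q_0^n(i\in\hat J)^{1/2}$ and $\sum_iQ_0^n(i\in\hat J)^{1/2}\le\sqrt{mk}$. In (b), each law has $\chi^2$ divergence $(1+\kappa^2)^k-1$ from the law of fair signs, and total variation is at most $\sqrt{\chi^2}/2$. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem 3}

For the upper bound, integrate the bound of Theorem 2 with $u=0$ and use (\ref{tauq}). For the lower bound it suffices to treat the two terms of $\psi_n$ separately. We use the labels $\pm1$ and the convention $\sign0=1$. Coordinates that are not mentioned are zero.

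\smallskip
\noindent{\em The term $\sqrt{dL/n}$.} Let
\[
m=\lfloor\min\{\lambda/2,p/d\}\rfloor\ge2,\qquad\epsilon=\min\big\{1/4,\sqrt{d\log m/(8n)}\big\}.
\]
Then $\log m\ge cL$. Form $d$ blocks of $m$ coordinates, and fix $\theta\in\{1,\dots,m\}^d$. Draw a uniform block $B$ and an independent fair sign $S$. Given these, draw independent Bernoulli variables $V_1,\dots,V_m$ with means $1/2+\epsilon\one\{i=\theta_B\}$. Let $X$ equal $2S(V_1,\dots,V_m)$ on block $B$ and zero elsewhere, and let $f(x)=1$ if and only if $\max_ix[i]>1$. Then $\mu=0$, $|X|\le\lambda$ and $\rho(Y^I)\ge1$, so the law belongs to $\mathcal P(f)$.

Let $I_b$ be the part of $I$ in block $b$, and $k_b=\#I_b$. The labels of $X$ and $Y^I$ differ exactly when $S=1$ and all the selected $V_i$ vanish but some other $V_i$ does not. Up to a term that does not depend on $I$,
\[
h(I)=-\frac1{2d}\sum_bc_b,\qquad c_b=2^{-k_b}\big(1-2\epsilon\one\{\theta_b\in I_b\}\big).
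\]
Checking the cases $k_b=0$, $k_b=1$ and $k_b\ge2$, we find
\[
c_b-(1/2-\epsilon)\ge\epsilon\one\{I_b\ne\{\theta_b\}\}+(1-k_b)/2 .
\]
The choice $I_b=\{\theta_b\}$ gives $c_b=1/2-\epsilon$, and $\sum_bk_b\le d$. Hence
\[
\cR(I)\ge\frac\epsilon{2d}\#\{b:I_b\ne\{\theta_b\}\}.
\]
Fix all the components of $\theta$ except $\theta_b$. Each of the resulting $m$ laws of $(B,S,V)$ has $\chi^2$ divergence $4\epsilon^2/d$ from the law with no bias in block $b$. For uniform $\theta$, Lemma 3(a) with $k=1$ shows that $\hat I_b=\{\theta_b\}$ has probability at most $2^{-1/4}$. The Bayes risk is therefore at least $(1-2^{-1/4})\epsilon/2$.

\smallskip
\noindent{\em The term $(\lambda^2/n)^{\alpha/2}$.} Let $\kappa=\min\{1,\lambda/(8\sqrt n)\}$ and $\theta=\pm1$. Take three independent variables: a fair sign $S$, a Bernoulli variable $T$ with mean $\kappa^\alpha$, and $W\in\{\pm\lambda/2\}$ with mean $\theta\kappa$. The first $2d$ coordinates of $X$ equal $4S/\sqrt{2d}$, and the next two are $U=2ST$ and $W$. Write $u,w$ for these two coordinates of a point $x$, put $\ell(x)=\sum_{i\le2d}x[i]/\sqrt{2d}$, and define
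\[
f(x)=\begin{cases}\sign\ell(x)&\mbox{if }|\ell(x)|>3,\\
\sign(uw)&\mbox{if }|\ell(x)|\le3\mbox{ and }|u|>1,\\
1&\mbox{otherwise.}\end{cases}
\]
Then $f(X)=S$ and $|\ell(Y^I)|\le2$. We always have $\rho(Y^I)\ge\kappa$, and $\rho(Y^I)\ge1$ when $T=0$. Also $|X-\mu|^2\le20+(5\lambda/8)^2\le\lambda^2$. So both laws belong to $\mathcal P(f)$.

Let $\mathcal A$ be the family of subsets that contain $U$ but not $W$. The value of $h(I)-1/2$ is $\theta\kappa^\alpha/2$ on $\mathcal A$, zero if $U$ is not selected, and $\theta\kappa^{\alpha+1}/\lambda$ if both $U$ and $W$ are selected. Since $\kappa/\lambda\le1/8$, we have $\cR(I)\ge\kappa^\alpha/4$ if $\theta=1$ and $I\notin\mathcal A$, and also if $\theta=-1$ and $I\in\mathcal A$. By Lemma 3(b), the two laws of the sample are at total variation distance at most $(e^{1/16}-1)^{1/2}<1/2$. The Bayes risk is at least $\kappa^\alpha/16$. \hfill$\Box$

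\medskip
For the conditional mean, fix $I$ and write $U=X[I]$ and $U_j=X_j[I]$. Part (a) of the next lemma is Stone's cone argument, adapted to our rule for ties.

\begin{lemma}
(a) There is an integer $\gamma=\gamma(d)$ such that every index belongs to at most $\gamma r$ of the sets $C_j$.

(b) Let $R>0$ and let $b\ge1$ be an integer. At most $rb^d$ indices $j$ satisfy both $U_j\in[-R,R]^d$ and $\max_{l\in C_j}|U_l-U_j|>2R\sqrt d/b$.
\end{lemma}

\noindent{\em Proof.} Fix $l$. Cover $\R^d\setminus\{U_l\}$ by cones with vertex $U_l$, in each of which all angles are smaller than $\pi/3$. The number of cones depends only on $d$. Suppose that one cone contains $r$ points $U_j$ with $l\in C_j$. The farthest of them from $U_l$ is strictly closer to each of these $r$ points than to $U_l$, which is a contradiction. The same reasoning, with distances between indices, applies to $\{j>l:U_j=U_l\}$ and to $\{j<l:U_j=U_l\}$. This proves (a). For (b), divide the cube into $b^d$ equal cubes. Each point in question lies in a cube that contains fewer than $r$ sample points. \hfill$\Box$

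\medskip
\noindent{\em Proof of Theorem 4}

We use a decomposition
\[
\Pi_{I^c}X=g(U)+\zeta+\Psi,
\]
where $g$ is H\"older with some parameters $(H,\beta)$, $\|g\|\le M$, $\|\zeta\|\le2M$ and $E(\zeta\mid U)=0$. In case (b) we take $g=g_I$, $M=1$ and $\Psi=0$. In case (a) we truncate $\Pi_{I^c}X$ to a bounded vector $X'$, put $\zeta=X'-E(X'\mid U)$, and approximate $E(X'\mid U)$ in $L^1$ by a bounded Lipschitz function $g(U)$. In this way $E\|\Psi\|$ can be made arbitrarily small. In both cases
\begin{equation}\label{nn}
X_j^I-Z_j^I=\frac1r\sum_{l\in C_j}\big(g(U_l)-g(U_j)+\zeta_l+\Psi_l\big)-E(\Psi_j\mid U_j).
\end{equation}
Put $N_j=\|r^{-1}\sum_{l\in C_j}\zeta_l\|$ and $\bar N=n^{-1}\sum_jN_j$. By Lemma 4, the average $\Gamma_n(I)=n^{-1}\sum_j\|X_j^I-Z_j^I\|$ satisfies
\begin{align*}
\Gamma_n(I)\le{}&H\Big(\frac{2R\sqrt d}b\Big)^\beta+2M\Big(\frac{rb^d}n+P_n\big(U\notin[-R,R]^d\big)\Big)\\
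&+\bar N+P_n\big(\gamma\|\Psi\|+\|E(\Psi\mid U)\|\big).
\end{align*}
Given $U_1,\dots,U_n$, the $\zeta_l$ are independent and centered. For each fixed $r$, the conditional mean of $\bar N$ is at most $2M/\sqrt r$, and changing one $\zeta_l$ changes $\bar N$ by at most $4M\gamma/n$. By (F1),
\[
P\big(\bar N>2M/\sqrt r+\epsilon\big)\le\exp\big(-n\epsilon^2/(8M^2\gamma^2)\big).
\]
There are $e^{o(n)}$ pairs $(r,I)$. Hence $\max_I\bar N\to0$ a.s., also for the random value $r=r_n$.

In case (b), take $R=1$ and let $n\to\infty$ and then $b\to\infty$. In case (a), use the law of large numbers, and let $b\to\infty$, $R\to\infty$ and $E\|\Psi\|\to0$, in this order. In both cases $\max_I\Gamma_n(I)\to0$ a.s.

Now let $a_I=\one\{f(X)=f(Z^I)\}$. By (\ref{comp}) with $y_j=Z_j^I$ and Markov's inequality,
\[
|h_n(I)-h(I)|\le\eta_n(u)+\Gamma_n(I)/u+P_n\big(\rho(Z^I)\le2u\big)+|(P_n-P)a_I| .
\]
Hoeffding's inequality and a union bound give $\limsup_n\cE_n\le\limsup_n\omega(2u)$ a.s. Letting $u\to0$ proves both parts. \hfill$\Box$

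\medskip
\noindent{\em Proof of Theorem 5(a)}

Fix $I$, and put $\rho_j=\rho(Z_j^I)$, $x=t+d\log p$ and $s=H(2\sqrt d)^\beta r^{-1/2}$. Use (\ref{nn}) with $g=g_I$ and $\Psi=0$, and Lemma 4(b) with $R=1$ and $b=\lceil r^{1/(2\beta)}\rceil$. We get $\|X_j^I-Z_j^I\|\le s+N_j$ for all but $2^dr^{1+d/(2\beta)}$ indices. With $B_j=\one\{N_j\ge\rho_j/2\}$, inequality (\ref{comp}) gives
\begin{align*}
|h_n(I)-h(I)|\le{}&\eta_n(u)+\frac{2^dr^{1+d/(2\beta)}}n+P_n\big(\rho(Z^I)\le2u+2s\big)\\
&+|(P_n-P)a_I|+\frac1n\sum_jB_j .
\end{align*}
By Lemma 2 and Hoeffding's inequality, outside an event of probability $4e^{-x}$, the third and fourth terms add up to at most $C(u^\alpha+r^{-\alpha/2})+x/n+\sqrt{x/n}$ for all $u\geq 0$.

To bound the last term, condition on $\mathbf U=(U_1,\dots,U_n)$. By (F4),
\[
E(B_j\mid\mathbf U)\le q_j:=\min\{1,2e^{-r\rho_j^2/32}\}.
\]
Each $\zeta_l$ enters at most $\gamma r$ of the $B_j$. By (F5),
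\[
E\Big[\exp\Big(\frac1{\gamma r}\sum_jB_j\Big)\Bigm|\mathbf U\Big]\le\exp\Big(\frac2{\gamma r}\sum_jq_j\Big).
\]
Thus $\sum_jB_j\le2\sum_jq_j+\gamma rx$ outside an event of probability $e^{-x}$. The $q_j$ are iid with values in $[0,1]$, so likewise $\sum_jq_j\le2nEq_1+x$ outside an event of probability $e^{-x}$. Finally,
\[
Eq_1\le2\int_0^\infty P\big(r\rho_1^2/32\le y\big)e^{-y}\,dy\le Cr^{-\alpha/2}.
\]
A union bound over the at most $p^d$ subsets proves the inequality.

If $\log p\le n$, the stated value of $r$ satisfies $(r/n)(r^{d/(2\beta)}+\log p)\le Cr^{-\alpha/2}$, and integration in $t$ gives $E\cR(I_n)\le C\varphi_n$. If $\log p>n$, then $\varphi_n=1$ and there is nothing to prove. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem 5(b)}

We give one construction for each term of $\varphi_n$. In all three, $X$ consists of
\begin{itemize}
\item fair signs $\varepsilon_0,\dots,\varepsilon_d$, independent of each other and of everything else;
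\item variables $T,V\in\{0,1\}$ and a vector $W\in\{\pm1\}^D$;
\item real predictors, now denoted by $U_1,U_2,\dots$, and zeros in any remaining coordinates.
\end{itemize}
Write a point as $x=(e_0,\dots,e_d,t,v,w,\dots)$, put $|w|_D=|w|/\sqrt D$, and take
\[
\|x\|^2=\frac1{d+4}\Big(\sum_{i=0}^de_i^2+t^2+v^2+|w|_D^2\Big).
\]
This is at most one on the cube. If $\min_i|e_i|>1/2$, let $f(x)=\max\{\sign e_0,\sign e_1\}$. Otherwise let $f(x)=1$ when
\[
v>1/2\qquad\mbox{or}\qquad(t>1/2\mbox{ and }w\in G),
\]
and $f(x)=-1$ when this fails. The set $G\subset\R^D$ is chosen below.

Some $\varepsilon_i$ is always blinded to zero, so $f(Z^I)$ is given by the second rule. It is independent of $f(X)$, which equals $1$ with probability $3/4$. Hence
\[
h(I)=\tfrac14+\tfrac12h^+(I),\qquad h^+(I)=P\big(f(Z^I)=1\big).
\]
Each construction has a parameter $\kappa\le1/2$ and the following property:
\begin{quote}
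$(*)$ For every $I$, the coordinates $t$ and $v$ of $Z^I$ lie in $[0,1/4]\cup\{1\}$, and its part $w$ is at $|\cdot|_D$--distance at least $\kappa/4$ from the boundary of $G$.
\end{quote}
Let $c_0=1/(4\sqrt{d+4})$. By $(*)$, we always have $\rho(Z^I)\ge c_0\kappa$, and $\rho(Z^I)\ge c_0$ unless $t=1$. The event $t=1$ has probability at most $ET$. Since $\Delta\le c_0/2$, the margin condition holds if $\kappa=1/2$ or if $ET\le\kappa^\alpha$. Since $H\ge2$, the H\"older condition needs checking only for points at distance less than one.

In the first two constructions $D=1$, $V=0$ and $G=\{w:\kappa/2<|w|<3/4\}$. There are $m=p-d-4$ predictors, and $\theta$ is uniform on $\{1,\dots,m\}$. All the coordinates are integers, so the H\"older condition holds. We take $C_0$ so large that $m\ge\max\{16d^2,\sqrt p\}$. Whenever Lemma 3(a) applies, it then shows that $\hat I$ omits $U_\theta$ with probability at least $1/2$.

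\smallskip
\noindent{\em The term $\sqrt{\log p/n}$.} Let $T=1$, $\kappa=1/2$ and $\epsilon=\min\{1/4,\sqrt{\log m/(8n)}\}$. Let $S$ be a fair sign and $E(W\mid S)=S/2$. Put $U_i=SB_i$, where the $B_i$ are Bernoulli variables with means $1/2+\epsilon\one\{i=\theta\}$, independent of each other and of $(S,W)$.

The part $w$ of $Z^I$ is $\pm1$ if $W$ is selected. Otherwise it is $S/2$ if some selected predictor is nonzero, and $0$ if none is. So $(*)$ holds. The maximum of $h^+$ is $1-2^{-d}+2^{1-d}\epsilon$, while $h^+(I)\le1-2^{-d}$ if $U_\theta$ is omitted. The $\chi^2$ divergence from the model with $\epsilon=0$ is $4\epsilon^2$. By Lemma 3(a), the Bayes risk is at least $2^{-d-1}\epsilon$.

\smallskip
\noindent{\em The term $(\log p/n)^{\alpha/(2+\alpha)}$.} Let $\kappa=\min\{1/2,(\log m/n)^{1/(2+\alpha)}\}$ and $q=ET=\kappa^\alpha/4$. Put $U_i=TS_i$, where the $S_i$ are fair signs independent of each other and of $T$. Given these variables, let $W$ have mean $\kappa U_\theta$.

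Then $W$ is independent of $T$. So $t=T$ if $T$ or a predictor is selected, and $t=q$ otherwise. The part $w$ equals $W$ if $W$ is selected, $\kappa U_\theta$ if $U_\theta$ is selected and $W$ is not, and zero in the remaining case. So $(*)$ holds, and $h^+(I)$ equals $q$ in the second case and zero in the others. The $\chi^2$ divergence from the model in which $W$ is an independent fair sign is $q\kappa^2\le(\log m)/(4n)$. By Lemma 3(a), the Bayes risk is at least $q/4$.

\smallskip
\noindent{\em The nonparametric term.} We may assume that $n$ is large, since for bounded $n$ the first construction gives a constant lower bound. Let $\epsilon_0>0$ be the absolute constant with $(e^{6\epsilon_0}-1)^{1/2}=2^{-20}$, and put
\[
b=\big\lceil n^{\frac1{(2+\alpha)\beta+d}}\big\rceil,\quad\kappa=(2b)^{-\beta},\quad q=\epsilon_0\kappa^\alpha,\quad D=17+\lceil d\log_2b\rceil .
\]
We use $d$ predictors, and hence $D+2d+3\le C_0\log(2n)$ coordinates.

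We first build two sets of signs by the Gilbert--Varshamov argument. A Hamming ball of radius $D/10$ in $\mathbb F_2^D$ has at most $2^{0.47D}$ points. Let $\Lambda$ be a maximal subspace whose nonzero vectors have weight greater than $D/10$. By maximality, the balls centered at its points cover the space. So $\Theta_0=\Lambda^\perp$ has at most $2^{0.47D}$ points. Since $2\cdot2^{0.94D}<2^D$, some $z$ is farther than $D/10$ from the span of $\Theta_0$ and $(1,\dots,1)$. Put $\Theta_1=z+\Theta_0$, and regard both sets as subsets of $\{\pm1\}^D$. They have two properties.
\begin{enumerate}
\item[(i)] The $|\cdot|_D$--distance between $\pm\Theta_0$ and $\pm\Theta_1$ exceeds $2/\sqrt{10}>1/2$.
\item[(ii)] Under the uniform law on either set, any $D/10$ or fewer coordinates are independent fair signs, because no nonzero vector of $\Lambda$ is supported on them.
\end{enumerate}
Let $G$ be the set of points at $|\cdot|_D$--distance less than $\kappa/4$ from $\pm\kappa\Theta_1$.

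Let $ET=q$, and let $V$ be independent of everything else, with mean $q/2$. If $T=0$, all the predictors equal $-1$ and $W$ is uniform. If $T=1$, draw $J$ uniformly from $\{1,\dots,2b\}^d$ and put $U_i=J_i/(2b)$. Call $k=(\lceil J_i/2\rceil)_{i\le d}$ the cell of the observation, and let $S=(-1)^{J_1+\dots+J_d}$. Given $J$, the coordinates of $W$ are independent signs with mean vector $\kappa S\theta_k$. Under the prior $\nu_a$, for $a=0,1$, the $b^d$ vectors $\theta_k$ are independent and uniform on $\Theta_a$.

We check that these laws belong to $\mathcal Q(f,A)$. Two distinct support points of $X[I]$ at distance less than one differ only in the predictors, and $T=1$ at both. The corresponding values of $g_I$ agree in the coordinates $e_i,t,v$, and their coordinates in $w$ lie in $[-\kappa,\kappa]$. So they differ by at most $2\kappa$ in the seminorm. The two points are at least $1/(2b)$ apart, and the H\"older condition follows.

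As for $(*)$, we have $v\in\{V,q/2\}$. Also $t=T$ if $T$ or a predictor is selected. Otherwise Bayes' formula gives $t\le q(1+\kappa)^d/(1-q)\le1/4$ for large $n$. Let $I^*$ be the set of the $d$ predictors. There are three cases for $w$.
\begin{itemize}
\item If $I$ contains a coordinate of $W$, then $|w|_D\ge D^{-1/2}\ge3\kappa/2$ for large $n$.
\item If $I$ contains no coordinate of $W$ and $I\ne I^*$, then $w=0$. Indeed, changing an unobserved $J_i$ within its cell reverses $S$.
\item If $I=I^*$, then $w=\kappa S\theta_k$ when $T=1$, and $w=0$ when $T=0$.
\end{itemize}
Since $G\subset\{3\kappa/4<|w|_D<5\kappa/4\}$, property $(*)$ follows from (i). We also see that $h^+(I)=(q/2)\one\{V\mbox{ is selected}\}$ for $I\ne I^*$, while $h^+(I^*)=aq$ under $\nu_a$. Choosing $I^*$ under $\nu_0$, or any other subset under $\nu_1$, therefore costs at least $q/4$.

It remains to show that the two mixture laws of the sample are close. The number $n_k$ of observations in cell $k$ has mean $nq/b^d\le\epsilon_0\kappa^{-2}$. By Chernoff's bound,
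\[
P\big(\max_kn_k>6\epsilon_0\kappa^{-2}\big)\le b^d\,2^{-6\epsilon_0\kappa^{-2}}\le1/4
\]
for large $n$. Condition on all the data except the values of $W$. These data have the same law under both priors. Suppose that every $n_k\le6\epsilon_0\kappa^{-2}$.

In cell $k$, the $n_k$ observed values of $SW[i]$ have a law $Q_+$ or $Q_-$, according to the sign of $\theta_k[i]$. By Lemma 3(b), the total variation distance $\delta$ between these laws is at most $2^{-20}$. Write $Q_\pm=(1-\delta)Q+\delta Q'_\pm$, with probability measures $Q$ and $Q'_\pm$. The data of the cell can then be generated by marking each coordinate $i$ independently with probability $\delta$, and consulting $\theta_k[i]$ only if $i$ is marked. If at most $D/10$ coordinates are marked, the result has the same law under both priors, by (ii). More are marked with probability at most $2^D\delta^{D/10}\le2^{-D}$.

The cells are conditionally independent, and observations with $T=0$ carry no information on the $\theta_k$. So the two mixtures are at total variation distance at most $1/4+b^d2^{-D}\le1/2$. The Bayes risk is therefore at least
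\[
q/16\ge c\,n^{-\frac{\alpha\beta}{(2+\alpha)\beta+d}}.
\]
Choosing the construction that corresponds to the largest term of $\varphi_n$ completes the proof. \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin.5cm\itemindent-.5cm\itemsep0pt}
\item Audibert, J.-Y. and Tsybakov, A.B. (2007), ``Fast learning rates for plug-in classifiers''. \textit{Annals of Statistics}, \textbf{35}, 608--633.
\item Bartlett, P.L. and Mendelson, S. (2002), ``Rademacher and Gaussian complexities: risk bounds and structural results''. \textit{Journal of Machine Learning Research}, \textbf{3}, 463--482.
\item Biau, G., Devroye, L. and Lugosi, G. (2008), ``On the performance of clustering in Hilbert spaces''. \textit{IEEE Transactions on Information Theory}, \textbf{54}, 781--790.
\item Covert, I., Lundberg, S. and Lee, S.-I. (2021), ``Explaining by removing: a unified framework for model explanation''. \textit{Journal of Machine Learning Research}, \textbf{22}(209), 1--90.
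\item Devroye, L., Gy\"orfi, L., Krzy\.zak, A. and Lugosi, G. (1994), ``On the strong universal consistency of nearest neighbor regression function estimates''. \textit{Annals of Statistics}, \textbf{22}, 1371--1385.
\item Finner, H. (1992), ``A generalization of H\"older's inequality and some probability inequalities''. \textit{Annals of Probability}, \textbf{20}, 1893--1901.
\item Fraiman, R., Gimenez, Y. and Svarc, M. (2016a), ``Feature selection for functional data''. \textit{Journal of Multivariate Analysis}, \textbf{146}, 191--208.
\item Fraiman, R., Gimenez, Y. and Svarc, M. (2016b), ``Seeking relevant information from a statistical model''. \textit{ESAIM: Probability and Statistics}, \textbf{20}, 463--479.
\item Fraiman, R., Justel, A. and Svarc, M. (2008), ``Selection of variables for cluster analysis and classification rules''. \textit{Journal of the American Statistical Association}, \textbf{103}, 1294--1303. arXiv:math/0610757.
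\item Gopalan, P., Kalai, A.T. and Klivans, A.R. (2008), ``Agnostically learning decision trees''. In \textit{Proceedings of the 40th ACM Symposium on Theory of Computing}, 527--536.
\item He, C.M. and Allen, G.I. (2026), ``Cluster LOCO: feature importance for interpreting clusters''. arXiv:2606.14592.
\item Karakulev, A. and Singh, P. (2026), ``When does learning to predict imply learning to explain? Sharp guarantees for global feature importance''. arXiv:2612.43029.
\item Koriche, F. and Bounia, L. (2026), ``Learning global probabilistic explanations''. arXiv:2611.29493.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), ``On estimation of the $L_r$ norm of a regression function''. \textit{Probability Theory and Related Fields}, \textbf{113}, 221--253.
\item Mammen, E. and Tsybakov, A.B. (1999), ``Smooth discrimination analysis''. \textit{Annals of Statistics}, \textbf{27}, 1808--1829.
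\item Maurer, A. (2016), ``A vector-contraction inequality for Rademacher complexities''. In \textit{Algorithmic Learning Theory}, 3--17. arXiv:1605.00251.
\item McDiarmid, C. (1989), ``On the method of bounded differences''. In \textit{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Ozarow, L.H. and Wyner, A.D. (1984), ``Wire-tap channel II''. \textit{AT\&T Bell Laboratories Technical Journal}, \textbf{63}, 2135--2157.
\item Pinelis, I. (1994), ``Optimum bounds for the distributions of martingales in Banach spaces''. \textit{Annals of Probability}, \textbf{22}, 1679--1706.
\item Stone, C.J. (1977), ``Consistent nonparametric regression'' (with discussion). \textit{Annals of Statistics}, \textbf{5}, 595--645.
\item van der Vaart, A.W. (1998), \textit{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
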